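\documentclass[10pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{assu}{Assumption}
\newcommand{\rank}{\operatorname{Rank}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bC}{\mathbb{C}}

\begin{document}

\title{A Polynomial-Time Necessary Condition for Network Identifiability and a Converse for Signals of Large Dimension}
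\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the modules of a linear dynamic network can be recovered when only some vertices are excited and only some are measured. The topology is known, and all modules are unknown and of unrestricted order. We define an integer $\rho$, computable from the topology in deterministic polynomial time, and show that identifiability requires $\rho$ to equal the number of edges. This condition implies the path-based elimination count of Cheng, Shi, Lestas and Van den Hof, for every admissible order of eliminations, and the path-assignment condition of Legat and Hendrickx. It is strictly stronger than the two together. It remains necessary when each of the $L$ vertices carries a signal of dimension $m$, and for large $m$ it has a converse. If $m>2L^4$, and $2L^2$ of the $m$ components are additionally measured at certain vertices, then the condition is necessary and sufficient for generic global identifiability. When no edge leads from an unmeasured to an unexcited vertex, no additional sensor is needed and $m\ge L^2$ suffices. Examples show that the converse can fail for scalar signals, and for all $m$ without the additional sensors.
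\end{abstract}

\section{Introduction}

Many engineered and biological systems are described by signals that drive one another through linear dynamics. In a dynamic network, these signals are the vertices of a directed graph, and each edge carries a transfer function called a module \cite{VdH13}. Before the modules are estimated, one has to know whether the available actuators and sensors determine them at all. This is the question of \textit{network identifiability}.

The question is well understood when every vertex is measured or every vertex is excited. Rank conditions and their interpretation through vertex-disjoint paths then give complete answers \cite{Weerts18,HGB19,vW20}. The setting in which both excitation and measurement are partial was taken up in \cite{BGH19}. Conditions are available for trees and cycles \cite{BGH19,Cheng21,MGB22}, for acyclic networks \cite{Cheng22}, and for separable networks \cite{LH23}.

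For arbitrary topologies, Cheng, Shi, Lestas and Van den Hof \cite[Theorem~1]{Cheng21} observed that the input-output transfer matrix must have at least as many independent entries as there are modules. They bound this number by discarding entries that vanishing minors make redundant, and they locate such minors by counting paths. The procedure inspects exponentially many submatrices, involves arbitrary choices, and comes without a converse. Legat and Hendrickx characterised generic \textit{local} identifiability by the rank of a Jacobian, which they evaluate at a random point \cite{LH20}. They derived further necessary conditions from a decoupled network \cite{LH21,LH23}. An approach through Gr\"obner bases is given in \cite{HMA26}. Hansson has recently shown that generic local identifiability does not imply generic global identifiability \cite{Hansson26}, so counting alone cannot give a converse in general.

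In this paper, we replace the count of \cite{Cheng21} by a single integer $\rho$. We allow each of the $L$ vertices to carry a signal of dimension $m$, the usual setting being $m=1$. For networks in which all modules are unknown, we prove the following.
\begin{enumerate}
\item For every $m$, identifiability requires that $\rho$ equal the number of edges, and this can be decided in deterministic polynomial time. The number of independent entries is at most $\rho m^2$, and no smaller coefficient is valid for all $m$ (Theorem~\ref{thm:nec}).
\item The condition is strictly stronger than the path-based count of \cite{Cheng21}, with admissible eliminations, and the assignment condition of \cite{LH21} taken together (Theorem~\ref{thm:compare}).
\item If the condition holds and $m\ge L^2$, then at most $2L^3$ additional scalar sensors give generic \textit{global} identifiability. If it fails, at least $m/L$ additional sensors and actuators are needed. For $m>2L^4$ this yields a necessary and sufficient condition on arbitrary topologies (Theorem~\ref{thm:iff}).
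\end{enumerate}
We do not characterise identifiability for $m=1$. In that case the rank test of \cite{LH20} is at least as strong as our condition. However, we know of no deterministic polynomial-time implementation of that test, and it can reject a topology that is identifiable for every $m\ge2$ (Example~\ref{ex:hexagon}).

The use of two independent copies of the network comes from \cite{LH21}. We let the modules within each copy be noncommuting variables and apply the rank algorithm of Arvind, Chatterjee and Mukhopadhyay \cite{ACM24}. Lemma~\ref{lem:blowup} adapts arguments from the theory of noncommutative rank \cite{IQS18,DM17,ACM24}. A related passage to skew fields has been used for rigidity in \cite{vDT26}.

Section~\ref{sec:prelim} introduces the model, and Section~\ref{sec:existing} reviews the graph-based conditions that we improve. Section~\ref{sec:main} contains the new condition, the comparison and the converse. Section~\ref{sec:concl} concludes.

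\textit{Notation:} For a block matrix $M$, the submatrix with block rows $\cI$ and block columns $\cJ$ is $M_{\cI,\cJ}$. The Kronecker product is $\otimes$. A property holds for \textit{generic} points of a vector space if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold simultaneously, and a matrix that depends rationally on a point has its largest rank at generic points.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

\subsection{Graph Theory}

Let $\mathcal{G}=(\cV,\cE)$ be a simple directed graph on $\cV=\{1,\dots,L\}$. The edge $(j,i)$ has \textit{tail} $j$ and \textit{head} $i$. The in-neighbours and out-neighbours of $i$ form the sets $\cN_i^-$ and $\cN_i^+$. Paths of length zero are allowed. We write $b_{\cJ\to\cI}$ for the largest number of vertex-disjoint paths from $\cJ$ to $\cI$. By Menger's theorem, this is also the least size of a vertex set meeting all paths from $\cJ$ to $\cI$.

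\subsection{Dynamic Network Model}

Each vertex $i$ carries a signal $w_i(t)\in\mathbb{R}^m$, and each edge $(j,i)$ carries an $m\times m$ module $G_{ij}(q)$. Omitting noise, the network is
\begin{equation}
w(t)=G(q)w(t)+Rr(t),\qquad y(t)=Cw(t).
\end{equation}
The matrices $R$ and $C$ select the excited vertices $\cR$ and the measured vertices $\cC$, with all $m$ components. We put $K=|\cR|$ and $N=|\cC|$, and we write
\[
\cA=\cV\setminus\cC,\qquad \cB=\cV\setminus\cR
\]
for the unmeasured and the unexcited vertices.

\begin{assu}
The graph has no isolated vertices, and $\cR$ and $\cC$ are nonempty. All entries of all modules are unknown and independent, and their orders are not restricted.
\end{assu}

As in \cite{LH20,Hansson26}, we work with the values of the modules at one frequency. Let $\bG_{m,n}$ be the space of complex $L\times L$ block matrices with blocks of size $m\times n$, in which block $(i,j)$ is zero unless $(j,i)\in\cE$. Let $\bG_m=\bG_{m,m}$. We call $G\in\bG_m$ \textit{well-posed} if
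\[
T(G):=(I-G)^{-1}
\]
exists. The model set $\cM_m$ consists of the well-posed $G\in\bG_m$, with \textit{data} $T(G)_{\cC,\cR}$.

\begin{defn}
A model set is identifiable at $G$ if no other well-posed element of $\bG_m$ has the same data. It is generically identifiable if it is identifiable at generic $G$.
\end{defn}

For well-posed $P\in\bG_m$ and $Q\in\bG_n$, define the linear map
\begin{equation}\label{eq:Phi}
\Phi_{P,Q}(\Delta)=T(P)_{\cC,\cV}\,\Delta\,T(Q)_{\cV,\cR},\quad \Delta\in\bG_{m,n}.
\end{equation}
The identity
\begin{equation}\label{eq:secant}
T(G')-T(G)=T(G')(G'-G)T(G)
\end{equation}
shows that the differential of the data at $G$ is $\Phi_{G,G}$. Let $d_m$ be its largest rank. By the Jacobian criterion, $d_m$ is the number of algebraically independent entries of $T(G)_{\cC,\cR}$.

If $d_m<|\cE|m^2$, then the constant rank theorem shows that a generic $G$ lies on a continuum of models with the same data. This holds over the reals as well. It also holds for data consisting of any other set of entries of $T(G)$, as long as their differential has rank below $|\cE|m^2$ everywhere.

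\begin{rem}
Both kinds of conclusion carry over to transfer functions. If $d_m<|\cE|m^2$, there are indistinguishable real matrices with arbitrarily small nonzero modules, and these are stable static networks. A model set containing all small static gains is then not identifiable in the sense of \cite[Definition~1]{Cheng21}. Conversely, suppose that identifiability holds wherever a polynomial $\psi$ is nonzero, and that $\psi(G(z))\not\equiv0$ for a rational $G(z)$. Any rational network with the same topology and data agrees with $G(z)$ at all but finitely many $z$, and hence equals it.
\end{rem}

Ranks are related to paths as follows.

\begin{lem}\label{lem:path}
For every well-posed $G\in\bG_m$ and all $\cI,\cJ\subseteq\cV$, we have $\rank T(G)_{\cI,\cJ}\le m\,b_{\cJ\to\cI}$, with equality for generic $G$.
\end{lem}
\begin{proof}
The case $m=1$ is known \cite{vdW91,HGB19}. Apply it to the graph in which each vertex is replaced by $m$ copies and each edge by all edges between the copies. Paths and separating sets can both be copied $m$ times, so the path numbers are multiplied by $m$.
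\end{proof}

\section{Existing Necessary Conditions}\label{sec:existing}

In this section $m=1$. Let $\xi$ be the number of nonconstant entries of $T_{\cC,\cR}$. The constant entries are the zeros $T_{cr}$ for which there is no path from $r$ to $c$, and the ones $T_{ii}$ for which $i$ lies on no cycle. We first formalise the elimination of dependent entries.

\begin{defn}\label{def:elim}
An admissible elimination of length $\tau$ is a list of nonconstant entries $T_{c_tr_t}$ and of sets $\cC_t\subseteq\cC$, $\cR_t\subseteq\cR$, for $t=1,\dots,\tau$, such that $c_t\in\cC_t$, $r_t\in\cR_t$,
\begin{equation}\label{eq:elim}
b_{\cR_t\to\cC_t}=b_{\cR_t\setminus\{r_t\}\to\cC_t\setminus\{c_t\}}=|\cR_t|-1=|\cC_t|-1,
\end{equation}
and $(c_t,r_t)\notin\cC_s\times\cR_s$ whenever $s>t$.
\end{defn}

Thus each step uses a vanishing minor of $T_{\cC,\cR}$ to discard an entry with nonzero cofactor, and a discarded entry is not used again. The edge-removal procedure of \cite{Cheng21} asks instead that each minor contain a new entry. When these new entries have nonzero cofactors, listing them in reverse order gives an admissible elimination of the same length.

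\begin{rem}
The algorithms of \cite{Cheng21} do not state the cofactor requirement, but it cannot be dropped. Take the path $1\to2\to3\to4$ and the edge $5\to6$, with $\cR=\{1,2,5\}$ and $\cC=\{3,4,6\}$. This network is identifiable and has $\xi=5$. Using both its singular $2\times2$ submatrix and the singular $3\times3$ matrix would leave three entries for four modules. We also note that \cite[Algorithm~1]{Cheng21} permits symbolic rank tests on submatrices in which entries have been overwritten by zeros. As explained there, such tests have no description by paths. They are not part of our comparison.
\end{rem}

\begin{pro}\label{pro:known}
If $\cM_1$ is generically identifiable, then:
\begin{enumerate}
\item[(N1)] $\cV=\cR\cup\cC$ \cite{BGH19}.
\item[(N2)] $b_{\cR\to\cN_i^-}=|\cN_i^-|$ and $b_{\cN_i^+\to\cC}=|\cN_i^+|$ for all $i$ \cite{Weerts18,HGB19,Cheng21}.
\item[(N3)] $\xi-\tau\ge|\cE|$ for every admissible elimination \cite{Cheng21}.
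\item[(N4)] Each edge can be assigned to an excited vertex from which its tail is reachable, so that the edges assigned to one vertex have distinct heads, joined to $\cC$ by vertex-disjoint paths. The same holds with all edges reversed and $\cR,\cC$ exchanged \cite{LH21}.
\end{enumerate}
\end{pro}

Condition (N4) is stated in \cite{LH21} for $KN$ unknown edges. Above we have given its form for any number of edges. All four conditions are rederived in Theorem~\ref{thm:compare}. Even together, they miss simple obstructions.

\begin{exam}\label{ex:six}
Let $L=6$, $\cA=\{2\}$ and $\cB=\{3\}$. The eight edges form the paths $1\to2\to4$ and $1\to3\to4$ and the cycles $1\rightleftarrows5$ and $4\rightleftarrows6$. The modules $G_{21}$ and $G_{43}$ enter the data only through $G_{42}G_{21}+G_{43}G_{31}$, so the network is not identifiable.

Conditions (N1) and (N2) hold by inspection. For (N4), assign $(3,4)$ to vertex $5$ and every other edge to its tail. The reversed statement follows from the symmetry $1\leftrightarrow4$, $2\leftrightarrow3$, $5\leftrightarrow6$.

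For (N3), add self-loops with free gains at $1,4,5,6$. This changes neither the path numbers nor the constant entries. Hence the $\xi-\tau$ entries left by an admissible elimination still determine all others rationally. Now $T_{\{1,5\},\{1,5\}}$ and $T_{\{4,6\},\{4,6\}}$ are the inverses of two free $2\times2$ matrices, so they contain eight independent entries. Therefore $\xi-\tau\ge8=|\cE|$.
\end{exam}

\section{Main Results}\label{sec:main}

We first define $\rho$ and prove the necessary condition. We then compare it with Proposition~\ref{pro:known}, and finally establish the converse.

\subsection{A Necessary Condition Checkable in Polynomial Time}

The condition is read from a labelled bipartite graph, which we describe by its matrix.

\begin{defn}\label{def:Lambda}
The rows of the matrix $\Lambda$ are the pairs $(i,j)\in\cV\times\cV$ with $(j,i)\notin\cE$. Its columns form the disjoint union of $\cA\times\cV$ and $\cV\times\cB$. Row $(i,j)$ contains
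\begin{itemize}
\item the variable $x_{ia}$ in column $(a,j)\in\cA\times\cV$, if $i\in\{a\}\cup\cN_a^+$;
\item the variable $y_{\ell j}$ in column $(i,\ell)\in\cV\times\cB$, if $j\in\{\ell\}\cup\cN_\ell^-$.
\end{itemize}
All other entries are zero.
\end{defn}

An \textit{$(m,n)$-substitution} replaces each $x$-variable by a matrix $X\otimes I_n$ with $X\in\bC^{m\times m}$, and each $y$-variable by a matrix $I_m\otimes Y$ with $Y\in\bC^{n\times n}$. Variables of different groups therefore commute, while those of the same group need not.

\begin{defn}
The partially commutative rank $\lambda$ of $\Lambda$ is the largest order of a square submatrix that becomes nonsingular under some substitution, of any size. We set
\begin{equation}\label{eq:rho}
\rho=|\cE|+KN-L^2+\lambda .
\end{equation}
\end{defn}

For instance, for the single edge $(1,2)$ with $\cR=\{1\}$ and $\cC=\{2\}$, we obtain
\[
\Lambda=\begin{bmatrix}x_{11}&0&y_{21}&0\\0&x_{11}&y_{22}&0\\0&x_{21}&0&y_{22}\end{bmatrix},
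\]
so that $\lambda=3$ and $\rho=1$.

The number $\lambda$ is the rank of $\Lambda$ over the universal skew field of fractions of $\mathbb{Q}\langle x\rangle\otimes\mathbb{Q}\langle y\rangle$. Indeed, a square matrix is invertible over this skew field exactly when one of its substitutions is nonsingular \cite{KVV20}. We use the following result with two groups of variables.

\begin{pro}[\cite{ACM24}]\label{pro:ACM}
For any fixed number of groups of variables, the partially commutative rank of a matrix of linear forms with rational coefficients can be computed deterministically, with a number of bit operations polynomial in the input size.
\end{pro}

To connect $\lambda$ with networks, we need to know which sizes of substitution attain it.

\begin{lem}\label{lem:blowup}
Every $(m,n)$-substitution of $\Lambda$ has rank at most $\lambda mn$. If $m,n\ge L^2$, this rank is attained.
\end{lem}
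\begin{proof}
We first prove the following claim for any submatrix $\Gamma$ of $\Lambda$. The largest rank of an $(m,n)$-substitution of $\Gamma$ is $kmn$ for an integer $k$, and some $k\times k$ submatrix of $\Gamma$ has a nonsingular $(m,n)$-substitution.

Let $\mathbb{K}=\bC(\alpha,\beta,\alpha',\beta')$, with four indeterminates, and let $\omega=e^{2\pi\mathrm{i}/m}$. Put $U=\alpha\,\mathrm{diag}(1,\omega,\dots,\omega^{m-1})$, and let $W$ be $\beta$ times the cyclic shift of size $m$. Then $UW=\omega WU$, and the matrices $U^iW^j$ with $0\le i,j<m$ form a basis of $\mathbb{K}^{m\times m}$. Define $U',W'$ of size $n$ in the same way from $\alpha',\beta'$.

The complex span of all matrices $U^iW^j\otimes U'^{i'}W'^{j'}$ with nonnegative exponents is a ring. Its elements are matrix polynomials in $\alpha,\beta,\alpha',\beta'$ whose nonzero coefficients are invertible matrices. Comparing lexicographically leading terms shows that it has no zero divisors. It contains the scalar matrices $\alpha^mI$, $\beta^mI$, $\alpha'^nI$, $\beta'^nI$. Inverting the nonzero polynomials in these scalars gives a finite-dimensional algebra without zero divisors over $\bC(\alpha^m,\beta^m,\alpha'^n,\beta'^n)$. This is a division ring $\mathbb{D}\subseteq\mathbb{K}^{mn\times mn}$.

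Take a minor of the substituted matrix $\Gamma$ that is not identically zero and has the largest order. Write the substituted matrices in the bases $U^iW^j$ and $U'^{i'}W'^{j'}$. The minor is a nonzero polynomial over $\mathbb{K}$ in the coordinates, so it is nonzero for some complex values of them. Hence the largest rank is attained by a matrix with entries in $\mathbb{D}$. Let $k$ be its rank over $\mathbb{D}$. Gaussian elimination over $\mathbb{D}$ shows that its rank over $\mathbb{K}$ is $kmn$, and that it has an invertible $k\times k$ submatrix. The determinant of the corresponding substituted submatrix is thus a nonzero polynomial, and it is nonzero at some complex substitution. This proves the claim. For $\Gamma=\Lambda$ we have $k\le\lambda$, which gives the upper bound.

For attainment, we may assume $\lambda\ge1$. Fix a $\lambda\times\lambda$ submatrix $\Gamma$ that has a nonsingular substitution, and call $(m,n)$ \textit{good} if $\Gamma$ has one of that size. Block diagonal repetition shows that there are good pairs with both entries arbitrarily large.

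Let $(m,n)$ be good with $m\ge\lambda+2$. Delete the last row and column of every substituted $X$. This deletes $\lambda n$ rows and $\lambda n$ columns, so the remaining rank is at least
\[
\lambda n(m-2)>(\lambda-1)(m-1)n .
\]
By the claim, $(m-1,n)$ is good. The same argument applies to $n$, so all pairs with $m,n\ge\lambda+1$ are good. Finally, $\Lambda$ has $L^2-|\cE|$ rows, and hence $\lambda+1\le L^2$.
\end{proof}

\begin{lem}\label{lem:rank}
For well-posed $P\in\bG_m$ and $Q\in\bG_n$, the kernel of $\Phi_{P,Q}$ is $\bG_{m,n}\cap\cK_{P,Q}$, where
\begin{equation}\label{eq:K}
\cK_{P,Q}=\{(I-P)_{\cV,\cA}X+Y(I-Q)_{\cB,\cV}\}
\end{equation}
and $X,Y$ range over all matrices of compatible size. Moreover, $\rank\Phi_{P,Q}\le\rho mn$, with equality for generic $(P,Q)$ if $m,n\ge L^2$.
\end{lem}
\begin{proof}
Extend \eqref{eq:Phi} to all $Lm\times Ln$ matrices, and write $\Delta=(I-P)Z(I-Q)$. The image of $\Delta$ is $Z_{\cC,\cR}$. It vanishes exactly when $Z$ is the sum of a matrix supported in the block rows $\cA$ and one supported in the block columns $\cB$. So the extended map has kernel $\cK_{P,Q}$, of dimension $(L^2-KN)mn$.

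Let $\pi$ retain the blocks $(i,j)$ with $(j,i)\notin\cE$. Then
\begin{align*}
\rank\Phi_{P,Q}&=\dim(\bG_{m,n}+\cK_{P,Q})-\dim\cK_{P,Q}\\
&=(|\cE|+KN-L^2)mn+\dim\pi(\cK_{P,Q}).
\end{align*}
Vectorise each block row by row. Then $\pi(\cK_{P,Q})$ is the column space of $\Lambda$ under the substitution
\[
x_{ia}\mapsto(I-P)_{ia}\otimes I_n,\quad y_{\ell j}\mapsto I_m\otimes\big((I-Q)_{\ell j}\big)^{\top}.
\]
The upper bound now follows from Lemma~\ref{lem:blowup}.

In a generic substitution, the matrices replacing $x_{aa}$ and $y_{\ell\ell}$ are invertible. Block column operations turn them into identities without changing the rank. Thus substitutions of the displayed form attain the largest rank, and generic ones among them have $P,Q$ well-posed. Lemma~\ref{lem:blowup} gives the equality.
\end{proof}

In particular $0\le\rho\le|\cE|$. We can now state the necessary condition.

\begin{thm}\label{thm:nec}
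The integer $\rho$ can be computed from $(\mathcal{G},\cR,\cC)$ in deterministic time polynomial in $L$. For every $m\ge1$,
\begin{equation}\label{eq:count}
\rho\,m(m-2L^2)\le d_m\le\rho\,m^2 .
\end{equation}
If $\cM_m$ is generically identifiable for some $m\ge1$, then
\begin{equation}\label{eq:cond}
\rho=|\cE| .
\end{equation}
\end{thm}
\begin{proof}
The matrix $\Lambda$ has at most $L^2$ rows and $2L^2$ columns. Padding it with zeros to a square matrix, we obtain the first statement from Proposition~\ref{pro:ACM}. Lemma~\ref{lem:rank} with $P=Q=G$ gives $d_m\le\rho m^2$. Generic identifiability requires $d_m=|\cE|m^2$, and hence \eqref{eq:cond}.

The lower bound is trivial for $m<L^2$. Otherwise, write
\begin{equation}\label{eq:split}
m=n_1+\dots+n_\nu,\qquad L^2\le n_k\le 2L^2-1 .
\end{equation}
Choose generic $G^{(k)}\in\bG_{n_k}$, and define $G\in\bG_m$ by
\begin{equation}\label{eq:diag}
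G_{ij}=\mathrm{diag}\big(G^{(1)}_{ij},\dots,G^{(\nu)}_{ij}\big).
\end{equation}
Partitioning every block of $\Delta\in\bG_m$ according to \eqref{eq:split} gives matrices $\Delta^{kl}\in\bG_{n_k,n_l}$. The corresponding parts of $Z=T(G)\Delta T(G)$ are
\begin{equation}\label{eq:parts}
Z^{kl}=T(G^{(k)})\,\Delta^{kl}\,T(G^{(l)}).
\end{equation}
So $\Phi_{G,G}$ is the direct sum of the maps $\Phi_{G^{(k)},G^{(l)}}$. For $k\ne l$ the two arguments are chosen independently, and Lemma~\ref{lem:rank} gives rank $\rho n_kn_l$. Therefore
\[
d_m\ge\rho\Big(m^2-\sum_kn_k^2\Big)\ge\rho\,m(m-2L^2).\qedhere
\]
\end{proof}

By \eqref{eq:count}, $\rho$ is the smallest coefficient for which $d_m\le\rho m^2$ holds for all $m$. Consequently, any way of counting independent entries that remains valid for matrix-valued modules gives a number at least $\rho$. We apply this observation next.

\subsection{Comparison with the Graph-Based Conditions}

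\begin{thm}\label{thm:compare}
Every admissible elimination satisfies
\[
\rho\le\xi-\tau .
\]
Condition \eqref{eq:cond} implies (N1)--(N4), and it is not implied by them.
\end{thm}
\begin{proof}
Fix an admissible elimination and any $m$. Put $\cC_t'=\cC_t\setminus\{c_t\}$ and $\cR_t'=\cR_t\setminus\{r_t\}$. By \eqref{eq:elim} and Lemma~\ref{lem:path}, for generic $G\in\bG_m$ the matrix $T_{\cC_t',\cR_t'}$ is invertible and has the same rank as $T_{\cC_t,\cR_t}$. Its Schur complement therefore vanishes:
\[
T_{c_tr_t}=T_{c_t,\cR_t'}\,(T_{\cC_t',\cR_t'})^{-1}\,T_{\cC_t',r_t}.
\]
No block on the right was discarded at an earlier step. Entries that are constant for $m=1$ give constant blocks for every $m$, as the expansion of $T$ into walks shows. By downward induction on $t$, all data are rational functions of the entries of $\xi-\tau$ blocks. Hence $d_m\le(\xi-\tau)m^2$. Letting $m\to\infty$ in \eqref{eq:count} gives $\rho\le\xi-\tau$. In particular, \eqref{eq:cond} implies (N3).

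Now assume \eqref{eq:cond}, let $m=L^2$, and take generic $P,Q\in\bG_m$. By Lemma~\ref{lem:rank}, $\Phi_{P,Q}$ is injective.

\textit{(N1):} Suppose $h\in\cA\cap\cB$. In \eqref{eq:K}, take $X_{hh}=I$ and $Y_{hh}=-I$, with all other blocks zero. The diagonal blocks cancel, and the result has the blocks $-P_{ih}$ and $Q_{hj}$ on the edges at $h$. Since $h$ is not isolated, this is a nonzero element of the kernel, a contradiction.

\textit{(N2):} Let $\cF\subseteq\cE$ have heads $\cI$ and tails $\cJ$. If $\Delta$ is supported on $\cF$, then
\[
\Phi_{P,Q}(\Delta)=T(P)_{\cC,\cI}\,\Delta_{\cI,\cJ}\,T(Q)_{\cJ,\cR}.
\]
By Lemma~\ref{lem:path}, these matrices lie in a space of dimension at most $m^2b_{\cI\to\cC}\,b_{\cR\to\cJ}$. Injectivity gives
\begin{equation}\label{eq:prod}
|\cF|\le b_{\cI\to\cC}\;b_{\cR\to\cJ}.
\end{equation}
Taking for $\cF$ the edges entering, or leaving, one vertex yields (N2).

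\textit{(N4):} For $r\in\cR$, let $\cI_r(\cF)$ be the set of heads of those edges of $\cF$ whose tails are reachable from $r$. If $\Delta$ is supported on $\cF$, then all $m$ columns of block column $r$ of $\Phi_{P,Q}(\Delta)$ lie in the range of $T(P)_{\cC,\cI_r(\cF)}$. Injectivity and Lemma~\ref{lem:path} give
\[
|\cF|\le\sum_{r\in\cR}b_{\cI_r(\cF)\to\cC}\qquad\text{for all }\cF\subseteq\cE .
\]
Each summand is the rank function of a matroid on $\cE$, namely a gammoid with loops and parallel elements added. By the matroid partition theorem \cite{Schrijver}, these inequalities imply that $\cE$ can be partitioned into one independent set for each $r$. This is the first half of (N4). The second follows by transposition.

Finally, the network of Example~\ref{ex:six} satisfies (N1)--(N4). It violates \eqref{eq:prod} for $\cF=\{(1,2),(3,4)\}$, since $b_{\{2,4\}\to\cC}=b_{\cR\to\{1,3\}}=1$. Hence it violates \eqref{eq:cond}.
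\end{proof}

One polynomial-time computation thus does at least as well as the best admissible elimination. It also follows that \eqref{eq:cond} is sufficient for $m=1$ wherever (N1)--(N4) are. This includes full excitation, full measurement and circular networks \cite{Weerts18,HGB19,Cheng21}.

\subsection{A Converse for Signals of Large Dimension}

The converse depends on the set
\[
\cS=\{a\in\cA\mid \cN_a^+\cap\cB\neq\emptyset\}
\]
of unmeasured vertices that have an unexcited out-neighbour. When this set is empty, local and global identifiability are closely linked.

\begin{lem}\label{lem:linear}
Suppose that $\cV=\cR\cup\cC$ and $\cS=\emptyset$.
\begin{enumerate}
\item If $\Phi_{G,G}$ is injective, then $\cM_m$ is identifiable at $G$.
\item If $\Phi_{P,Q}$ is injective for some $P,Q\in\bG_m$, then $\Phi_{G,G}$ is injective for generic $G\in\bG_m$.
\end{enumerate}
\end{lem}
\begin{proof}
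1) Let $G'$ have the same data as $G$, and write $T=T(G)$ and $T'=T(G')$. The kernel of $T'_{\cC,\cV}$ is the range of $M=(I-G')_{\cV,\cA}$. The hypotheses give $M_{\cB,\cA}=0$, and so
\[
T_{\cC,\cV}M=T_{\cC,\cR}M_{\cR,\cA}=T'_{\cC,\cR}M_{\cR,\cA}=T'_{\cC,\cV}M=0 .
\]
Thus $\ker T'_{\cC,\cV}\subseteq\ker T_{\cC,\cV}$. By \eqref{eq:secant}, $T'_{\cC,\cV}(G'-G)T_{\cV,\cR}=0$. It follows that $\Phi_{G,G}(G'-G)=0$, and hence $G'=G$.

2) Injectivity holds for generic $(P,Q)$. Let $G$ agree with $P$ on the edges leaving $\cA$ and with $Q$ on all other edges. For generic $(P,Q)$, this $G$ is well-posed. No edge entering $\cB$ leaves $\cA$, so \eqref{eq:K} gives $\cK_{G,G}=\cK_{P,Q}$. By Lemma~\ref{lem:rank}, $\Phi_{G,G}$ is injective at this $G$, and therefore at generic $G$.
\end{proof}

For a general topology, let $\cM_m^+$ be the model set in which the first
\[
p=\min\{m,2L^2\}
\]
components of $w_s$ are also measured, for each $s\in\cS$. This adds at most $2L^3$ scalar sensors, however large $m$ is. If $\cS=\emptyset$, then $\cM_m^+=\cM_m$.

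\begin{thm}\label{thm:iff}
The following statements hold for every topology.
\begin{enumerate}
\item If $\rho=|\cE|$, then $\cM_m^+$ is generically identifiable for every $m\ge L^2$.
\item If $\rho<|\cE|$, then for every $m\ge1$ the set $\cM_m$ is not identifiable at generic $G$. This remains true after fewer than $(|\cE|-\rho)m/L$ scalar sensors and actuators are added at arbitrary components.
\end{enumerate}
Consequently, for $m>2L^4$, the set $\cM_m^+$ is generically identifiable if and only if $\rho=|\cE|$. If $\cS=\emptyset$ and $m\ge L^2$, then $\cM_m$ itself is generically identifiable if and only if $\rho=|\cE|$.
\end{thm}
\begin{proof}
\textit{Necessity:} Each additional sensor or actuator reveals new entries in only one row or column of $T(G)$, which has length $Lm$. With $e$ of them, the differential of the data has rank at most $\rho m^2+eLm$. For $e<(|\cE|-\rho)m/L$, this is less than $|\cE|m^2$. This proves 2).

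\textit{Sufficiency:} Assume $\rho=|\cE|$. Then $\cV=\cR\cup\cC$ by Theorem~\ref{thm:compare}. Let $\Phi^+$ be the map \eqref{eq:Phi} with $\cC$ replaced by $\cC^+=\cC\cup\cS$. The pair $(\cR,\cC^+)$ satisfies the hypotheses of Lemma~\ref{lem:linear}, and $\Phi^+_{P,Q}$ is injective whenever $\Phi_{P,Q}$ is. Lemmas~\ref{lem:rank} and \ref{lem:linear} therefore show that, for every $n\ge L^2$ and generic $G\in\bG_n$,
\begin{equation}\label{eq:plus}
\begin{gathered}
\Phi^+_{G,G}\text{ is injective, and}\\
T(G)_{\cC^+,\cR}\text{ determines }G .
\end{gathered}
\end{equation}
This settles the case $L^2\le m\le2L^2$, in which $p=m$. Let $m>2L^2$, so that $p=2L^2$. For a complex matrix $H$ with $m$ columns, put
\[
f_H(G)=\Big(T(G)_{\cC,\cR},\ \big(H\,T(G)_{s,\cR}\big)_{s\in\cS}\Big).
\]
The data of $\cM_m^+$ are $f_{H_0}(G)$, where $H_0=[\,I_p\ \ 0\,]$. We proceed in three steps.

\textit{Step 1: $p-1$ rows give local identifiability.} Take the splitting \eqref{eq:split} and the matrix $G$ of \eqref{eq:diag}, with generic $G^{(k)}$. Let $H=[H_1\ \cdots\ H_\nu]$, where $H_k$ consists of the first $n_k$ columns of $I_{p-1}$. Suppose that $\Delta$ is in the kernel of the differential of $f_H$ at $G$, and put $Z=T(G)\Delta T(G)$. Then $Z_{\cC,\cR}=0$, and $HZ_{sr}=0$ for all $s\in\cS$ and $r\in\cR$.

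For $k\ne l$, the map $\Phi_{G^{(k)},G^{(l)}}$ is injective by Lemma~\ref{lem:rank}. So \eqref{eq:parts} gives $\Delta^{kl}=0$ and $Z^{kl}=0$. Each $Z_{sr}$ is therefore block diagonal, and
\[
0=HZ_{sr}=\big[H_1Z^{11}_{sr}\ \cdots\ H_\nu Z^{\nu\nu}_{sr}\big].
\]
Every $H_k$ has full column rank, so $Z^{kk}_{\cS,\cR}=0$. Together with $Z^{kk}_{\cC,\cR}=0$, this says that $\Phi^+_{G^{(k)},G^{(k)}}(\Delta^{kk})=0$. By \eqref{eq:plus}, $\Delta^{kk}=0$. Hence the differential is injective at this pair $(G,H)$, and so at generic $(G,H)\in\bG_m\times\bC^{(p-1)\times m}$.

\textit{Step 2: one more row gives global identifiability.} Fix a generic $H\in\bC^{(p-1)\times m}$. By Step 1, the closure of the image of $f_H$ has the same dimension as its irreducible domain. By the theorem on the dimension of fibres \cite{Harris}, a generic $G$ shares the value $f_H(G)$ with only finitely many other well-posed $G'$.

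For generic $G$, \eqref{eq:plus} shows that each such $G'$ has $T(G')_{s,\cR}\ne T(G)_{s,\cR}$ for some $s\in\cS$. A generic row vector $h$ annihilates none of these finitely many nonzero differences. So if $\hat H$ is $H$ with the row $h$ appended, then $f_{\hat H}(G)$ determines $G$.

Let $\mathcal{Z}\subseteq\bG_m\times\bC^{p\times m}$ be the set of pairs $(G,\hat H)$, with $G$ well-posed, for which $f_{\hat H}(G)$ does not determine $G$. It is constructible, being the projection of a constructible set \cite{Harris}. By the preceding paragraph and Fubini's theorem, it has measure zero. Hence there is a matrix $\hat H$ of full row rank whose slice of $\mathcal{Z}$ has measure zero in $\bG_m$. A constructible set of measure zero lies in the zero set of a nonzero polynomial. For this $\hat H$, therefore, $f_{\hat H}(G)$ determines generic $G$.

\textit{Step 3: coordinate sensors suffice.} Write $\hat H=H_0\Sigma$, with $\Sigma$ an invertible $m\times m$ matrix. The map $G_{ij}\mapsto\Sigma G_{ij}\Sigma^{-1}$ is a linear automorphism of $\bG_m$, and it conjugates every block of $T(G)$ in the same way. Since
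\[
H_0\,\Sigma T_{sr}\Sigma^{-1}=\hat H\,T_{sr}\,\Sigma^{-1},
\]
it maps the fibres of $f_{\hat H}$ onto those of $f_{H_0}$. Thus $f_{H_0}(G)$ determines generic $G$, which proves 1).

For $m>2L^4$ we have $2L^3<m/L$, so 2) applies to $\cM_m^+$ whenever $\rho<|\cE|$. This gives the first equivalence. The second follows from $\cM_m^+=\cM_m$.
\end{proof}

Theorem~\ref{thm:iff} can also be read as a statement about scalar networks, namely those obtained by replacing each vertex by a cluster of $m$ vertices and each edge by all connections between two clusters. The next two examples show that neither of its two qualifications can be removed altogether. The first concerns the additional sensors.

\begin{exam}\label{ex:sensors}
Let $\cR=\{1,2,3\}$ and $\cC=\{4,5,6\}$, with edges $(j,i+3)$ for $i\ne j$ and $(i+3,i)$, where $i,j\in\{1,2,3\}$. Hansson \cite[Section~III-B]{Hansson26} proves that, for almost every $g\in\bG_1$, exactly two well-posed matrices have the data of $g$. Hence $d_1=9=|\cE|$, and $\rho=|\cE|$ by \eqref{eq:count}.

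The data also have nine entries. By Sard's theorem, we can choose $g\ne g'$ with the same data such that $\Phi_{g,g}$ and $\Phi_{g',g'}$ are both invertible. For any $m$, the models $g\otimes I_m$ and $g'\otimes I_m$ have the same data. Their differentials are direct sums of $m^2$ copies of these invertible maps. By the inverse function theorem, identifiability fails on a neighbourhood of $g\otimes I_m$. So $\cM_m$ is not generically identifiable for any $m$, whereas $\cM_m^+$ is for all $m\ge36$.
\end{exam}

The second example concerns the dimension. It is modelled on the closure of a Thomsen hexagon, which is a classical consequence of commutativity.

\begin{exam}\label{ex:hexagon}
Take vertices $r_1,\dots,r_6$, each with edges to three further vertices $a_1,a_2,\ell$. Add nine vertices $c_{kl}$ with the following in-neighbours:
\begin{center}
\begin{tabular}{ll}
$c_{14},c_{25},c_{36}$: & $a_1$ and $a_2$;\\
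$c_{12},c_{34},c_{56}$: & $a_1$ and $\ell$;\\
$c_{23},c_{45},c_{61}$: & $a_2$ and $\ell$.
\end{tabular}
\end{center}
In addition, $c_{kl}$ has an edge from every $r_j$ with $j\notin\{k,l\}$. Let $\cA=\{a_1,a_2\}$ and $\cB=\{\ell\}$, so that $\cS=\emptyset$.

The modules $G_{ca_1}$, $G_{ca_2}$ and $G_{\ell r_j}$ are blocks of the data, and generically they are invertible on the edges present. The other nonconstant blocks are
\[
T_{cr_j}=G_{cr_j}+G_{ca_1}G_{a_1r_j}+G_{ca_2}G_{a_2r_j}+G_{c\ell}G_{\ell r_j},
\]
which are linear in the remaining modules. Let $\Delta$ be the difference of two solutions, and put
\[
u_j=\Delta_{a_1r_j}G_{\ell r_j}^{-1},\qquad v_j=\Delta_{a_2r_j}G_{\ell r_j}^{-1}.
\]
When the edge $(r_j,c)$ is present, the equation for $T_{cr_j}$ only determines $\Delta_{cr_j}$. After eliminating $\Delta_{c\ell}$, the other equations become
\begin{gather*}
u_1=u_2,\quad u_3=u_4,\quad u_5=u_6,\\
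v_2=v_3,\quad v_4=v_5,\quad v_6=v_1,\\
v_k=t_ku_k,\quad v_{k+3}=t_ku_{k+3}\quad(k=1,2,3),
\end{gather*}
where $t_k=-G_{ca_2}^{-1}G_{ca_1}$ for $c=c_{k,k+3}$. Thus $u_1$ determines $\Delta$, subject to the single equation
\[
u_1=t_1^{-1}t_3\,t_2^{-1}t_1\,t_3^{-1}t_2\,u_1 .
\]

For $m=1$ the product equals one, so $u_1$ is free and the network is not even locally identifiable. For $m\ge2$, choose $t_1=I$ and invertible $t_2,t_3$ with $t_2t_3=\omega t_3t_2$, where $\omega=e^{2\pi\mathrm{i}/m}$. The product is then a scalar matrix different from $I$. Hence, for generic modules, it has no eigenvalue one, and $\Delta=0$. So $\cM_m$ is generically identifiable exactly when $m\ge2$. By Theorem~\ref{thm:nec}, $\rho=|\cE|$, although the scalar rank test of \cite{LH20} rejects this topology.
\end{exam}

\section{Conclusion}\label{sec:concl}

We have given a necessary condition for identifiability under partial excitation and measurement that can be checked in deterministic polynomial time. It is strictly stronger than the path-based elimination and assignment conditions. The underlying integer $\rho$ is the exact leading coefficient of the number of independent transfer functions as the signal dimension grows. For signals of large dimension, the condition characterises generic global identifiability on arbitrary topologies, provided that a number of sensors independent of the dimension is added. We do not know whether the bound of $2L^2$ sensors per vertex can be replaced by an absolute constant, nor how far the thresholds on the dimension can be lowered.

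\begin{thebibliography}{99}

\bibitem{VdH13} P.~M.~J. Van den Hof, A.~Dankers, P.~S.~C. Heuberger, and X.~Bombois, ``Identification of dynamic models in complex networks with prediction error methods---Basic methods for consistent module estimates,'' \emph{Automatica}, vol.~49, no.~10, 2013.

\bibitem{Weerts18} H.~H.~M. Weerts, P.~M.~J. Van den Hof, and A.~G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol.~89, pp.~247--258, 2018.

\bibitem{HGB19} J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, pp.~2240--2253, 2019.

\bibitem{vW20} H.~J. van Waarde, P.~Tesi, and M.~K. Camlibel, ``Necessary and sufficient topological conditions for identifiability of dynamical networks,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, 2020.

\bibitem{BGH19} A.~S. Bazanella, M.~Gevers, and J.~M. Hendrickx, ``Network identification with partial excitation and measurement,'' in \emph{Proc. 58th IEEE Conf. Decision Control}, 2019, pp.~5500--5506.

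\bibitem{Cheng21} X.~Cheng, S.~Shi, I.~Lestas, and P.~M.~J. Van den Hof, ``A necessary condition for network identifiability with partial excitation and measurement,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~11, pp.~6820--6827, 2023. Numbering follows arXiv:2105.03187.

\bibitem{MGB22} E.~Mapurunga, M.~Gevers, and A.~S. Bazanella, ``Necessary and sufficient conditions for the identifiability of isolated loops,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~2276--2281, 2022.

\bibitem{Cheng22} X.~Cheng, S.~Shi, I.~Lestas, and P.~M.~J. Van den Hof, ``Identifiability in dynamic acyclic networks with partial excitations and measurements,'' arXiv:2201.07548, 2022.

\bibitem{LH23} A.~Legat and J.~M. Hendrickx, ``Combinatorial characterization for global identifiability of separable networks with partial excitation and measurement,'' in \emph{Proc. 62nd IEEE Conf. Decision Control}, 2023, pp.~2471--2476.

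\bibitem{LH20} A.~Legat and J.~M. Hendrickx, ``Local network identifiability with partial excitation and measurement,'' in \emph{Proc. 59th IEEE Conf. Decision Control}, 2020, pp.~4342--4347.

\bibitem{LH21} A.~Legat and J.~M. Hendrickx, ``Path-based conditions for local network identifiability,'' in \emph{Proc. 60th IEEE Conf. Decision Control}, 2021, pp.~3024--3029. Full version: arXiv:2110.00126.

\bibitem{HMA26} A.~Hansson, J.~V. Galv\~ao da Mata, and M.~S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{Hansson26} A.~Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.

\bibitem{ACM24} V.~Arvind, A.~Chatterjee, and P.~Mukhopadhyay, ``Trading determinism for noncommutativity in Edmonds' problem,'' in \emph{Proc. 65th IEEE Symp. Foundations of Computer Science}, 2024.

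\bibitem{IQS18} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam, ``Constructive non-commutative rank computation is in deterministic polynomial time,'' \emph{Comput. Complexity}, vol.~27, 2018.

\bibitem{DM17} H.~Derksen and V.~Makam, ``Polynomial degree bounds for matrix semi-invariants,'' \emph{Adv. Math.}, vol.~310, 2017.

\bibitem{vDT26} J.~van Dobben de Bruyn and M.~Tyomkyn, ``A deterministic polynomial time algorithm for generic rigidity in 3 dimensions,'' arXiv:2612.38174, 2026.

\bibitem{vdW91} J.~van der Woude, ``A graph-theoretic characterization for the rank of the transfer matrix of a structured system,'' \emph{Math. Control Signals Syst.}, vol.~4, no.~1, pp.~33--40, 1991.

\bibitem{KVV20} I.~Klep, V.~Vinnikov, and J.~Vol\v{c}i\v{c}, ``Multipartite rational functions,'' \emph{Doc. Math.}, vol.~25, 2020.

\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

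\bibitem{Harris} J.~Harris, \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\end{thebibliography}

\end{document}
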